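# Remez-type methods with constant penalty and smoothing parameters: exactness and a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

The Remez penalty smoothing algorithm of Auslender, Goberna and López for convex semi-infinite programming sends its parameters to infinity. We show that they can be kept constant if index points are counted with multiplicity and the constraint $0\le0$ is admitted. Suppose that the data are Lipschitz, the objective is level bounded on the feasible set, and the penalty has a positive second derivative and a slope at the origin above the exact penalty threshold. Then the iterates are bounded, all their limit points are optimal, and the frequencies of the index points yield dual solutions. For bounded affine data on a compact subset of $\mathbb R^n$, only $O((n/\varepsilon)\log^2(n/\varepsilon))$ iterates fail to be $\varepsilon$-solutions. For min-max problems of this kind and nondecreasing smoothing parameters $p_k$, the worst-case iteration count is $(n/\varepsilon)^{1+o(1)}$ for every bound on the data if and only if $p_k=o(\log k)$. The published choice $p_k=(\log k)^2$ can need exponentially many iterations in $n$ to reach an accuracy of order $1/n$.

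*Key words:* convex semi-infinite programming; Remez algorithm; exact penalty; entropic smoothing; duality; complexity

*MSC2020 Subject Classification:* Primary: 90C34, 90C25; Secondary: 90C60

## 1. Introduction

The subject of this paper is the min-max convex semi-infinite program

$$(P)\qquad v=\inf\{F(x)\mid x\in Q,\ G(x)\le0\},\qquad F(x)=\max_{s\in T_1}f(s,x),\quad G(x)=\max_{t\in T_2}g(t,x).$$

Here $Q\subset\mathbb R^n$ is closed and convex, the index sets $T_1\neq\emptyset$ and $T_2$ are compact metric spaces, and $f,g$ are continuous on $T_1\times Q$ and $T_2\times Q$ and convex in $x$. We assume that $(P)$ is feasible and write $S_P$ for its optimal set. We put $G^+=\max\{G,0\}$, with $G^+=0$ if $T_2=\emptyset$.

A Remez-type method alternates two operations. It solves a subproblem built from the indices $s_1,\dots,s_k$ and $t_1,\dots,t_k$ collected so far, and then looks for the worst indices at the solution. In the Remez cutting plane method the subproblem is the discretization of $(P)$. In the algorithm RPSALG of Auslender, Goberna and López [2], it is the minimization over $Q$ of

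$$\frac1{p_k}\log\sum_{j=1}^k e^{p_kf(s_j,x)}+\frac{\gamma_k}{k}\sum_{j=1}^k\frac{\theta(\delta_k g(t_j,x))}{\delta_k}+\epsilon_k\|x\|^2, \tag{1}$$

where $\theta$ is a smooth penalty function. For $T_2=\emptyset$ this is essentially the entropic method of Sheu and Lin [14]. Throughout the paper, iterates and parameters are indexed by the number $k$ of points collected.

The convergence theory of [2] treats (1) as an approximation of the discretized problem. It takes $p_k=(\log k)^2$, so that the smoothing error $(\log k)/p_k$ vanishes, and it requires $\gamma_k$ and $\delta_k$ to grow at least linearly. No rate is given. The comparison of RPSALG with Remez cutting plane methods is left open in [2, Comment 3].

We show that the method works best when (1) is not made to approximate the discretized problem. With fixed parameters, the frequencies with which indices are selected act as Lagrange multipliers and remove the bias of the smoothing. Our results are the following.

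*Exactness.* In Section 3 we keep $p,\gamma,\delta$ constant, retain repeated indices, and allow the constraint $0\le0$ to be selected. We assume that the data are Lipschitz, that $F$ is level bounded on the feasible set, and that $\theta''>0$. If $\gamma\theta'(0)$ exceeds the exact penalty threshold of $(P)$, then the iterates are bounded and every limit point is optimal. The values of $p$ and $\delta$ are arbitrary, and no averaging, uniqueness or strict convexity of the data is needed. For compact $Q$, no limit point is optimal when $\gamma\theta'(0)$ is below the threshold. Dual convergence is proved in Section 4.

*Complexity.* In Section 5 we take affine data, bounded by $M$ on a compact set $Q$. The whole infinite run then contains only $O((n/\varepsilon)\log^2(n/\varepsilon))$ iterates with error above $\varepsilon$, whatever the index sets are.

*A sharp threshold.* In Section 6 we consider min-max problems of this class and all nondecreasing sequences $\{p_k\}$. If $p_k=o(\log k)$, the worst-case iteration count is $(n/\varepsilon)^{1+o(1)}$. Otherwise no polynomial bound holds with an exponent independent of $M$. The efficient sequences are therefore exactly those for which the classical error bound $(\log k)/p_k$ tends to *infinity*.

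In particular, at an accuracy of order $1/n$, a constant $p$ needs $O(n^2\log n)$ iterations. Both $p_k=(\log k)^2$ and the cutting plane method can need exponentially many. For this class, this settles in the worst-case sense the comparison with cutting planes raised in [2]. We also prove a superpolynomial lower bound for the penalty parameters of [2] when $\theta'$ decays rapidly at $-\infty$.

The idea of giving equal weights to successively chosen worst points goes back to fictitious play [5] and to the design algorithms of Wynn [17] and Atkinson and Fedorov [1]. Our upper bounds also use tools from online learning [3, 7, 13]. Comments 1–3 describe the relation to earlier work.

## 2. Preliminaries

We shall use the following assumptions.

$(A_1)$ $F$ is level bounded on the feasible set of $(P)$.

$(A_2)$ All the functions $f(s,\cdot)$ and $g(t,\cdot)$ are Lipschitz on $Q$ with a common constant $K$.

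Assumption $(A_2)$ holds for every linear semi-infinite program. It also holds when $Q$ is compact and the gradients in $x$ are jointly continuous. The *exact penalty threshold* of $(P)$ is

$$\Lambda=\inf\{c\ge0\mid F+cG^+\ge v\text{ on }Q\}\in[0,+\infty].$$

It vanishes if $T_2=\emptyset$. The next lemma is classical (cf. [4]).

**LEMMA 2.1** *Assume $(A_1)$.*

*(i) If $u\in Q$ and $G(u)<0$ (Slater's condition), then $\Lambda\le (F(u)-v)/(-G(u))$.*

*(ii) If $c>\Lambda$, then $E:=F+cG^+$ satisfies $E-v\ge(c-\Lambda)G^+$ on $Q$. Its minimum on $Q$ is $v$, its set of minimizers is $S_P$, and it is level bounded on $Q$.*

*Proof.* (i) Let $x\in Q$ with $G(x)>0$, and put $\tau=G(x)/(G(x)-G(u))$. The point $(1-\tau)x+\tau u$ is feasible, so $v\le(1-\tau)F(x)+\tau F(u)$. Rearranging gives the bound.

(ii) The inequality follows from $F+\Lambda G^+\ge v$, and it identifies the minimizers. A closed convex function with a nonempty bounded set of minimizers is level bounded [11, Corollary 8.7.1]. □

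The following lemma passes from averages to last terms. It is a truncated form of the suffix averaging argument of Shamir and Zhang [13]. The truncation will let us prove boundedness and convergence together.

**LEMMA 2.2** *Let $w_r,\dots,w_k$ be real numbers and let $W_j$ be the mean of $w_j,\dots,w_k$. Let $\bar w\in\mathbb R\cup\{+\infty\}$ and $d_j\ge0$ be such that $W_j\le w_j+d_j$ whenever $w_j\le\bar w$. Then*

$$\min\{w_k,\bar w\}\le W_r+\sum_{j=r}^{k-1}\frac{d_j}{k-j}.$$

*Proof.* For $j<k$ we have $W_{j+1}=W_j+(W_j-w_j)/(k-j)$. If $W_j<\bar w$, then $W_j-w_j\le d_j$: this is the hypothesis when $w_j\le\bar w$, and the left side is negative otherwise. Hence

$$\min\{W_{j+1},\bar w\}\le\min\{W_j,\bar w\}+\frac{d_j}{k-j}.$$

This inequality is trivial if $W_j\ge\bar w$. Sum over $j$ and use $W_k=w_k$. □

The last lemma is a scale-free version of the determinant estimate used in [3, 7].

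**LEMMA 2.3** *Let $a_1,\dots,a_\nu,\Delta_1,\dots,\Delta_\nu\in\mathbb R^d$ and $B>0$ satisfy $|\langle a_i,\Delta_k\rangle|\le B$ for all $i,k$. Then*

$$\sum_{k=1}^\nu\frac{\langle a_k,\Delta_k\rangle^2}{B^2/\nu+\sum_{i\le k}\langle a_i,\Delta_k\rangle^2}\le d\log(1+\nu^2).$$

*Proof.* After projecting on the span of the $a_i$, we may suppose that $S=\sum_ia_ia_i^T$ is positive definite. Put $S_k=\nu^{-2}S+\sum_{i\le k}a_ia_i^T$. The $k$th denominator is at least $\Delta_k^TS_k\Delta_k$. By the Cauchy–Schwarz inequality, the $k$th term is therefore at most

$$a_k^TS_k^{-1}a_k=1-\frac{\det S_{k-1}}{\det S_k}\le\log\frac{\det S_k}{\det S_{k-1}}.$$

Sum over $k$ and note that $S_\nu=(1+\nu^2)S_0$. □

## 3. Remez-type algorithm with constant parameters

Fix positive numbers $p,\gamma,\delta,\lambda$ and a $\mathcal C^2$ function $\theta:\mathbb R\to\mathbb R_+$ with $\theta'>0$ and $\theta''>0$. Three of the penalties listed in [2] qualify: $e^u$, $\log(1+e^u)$ and $(u+\sqrt{u^2+4})/2$. Set

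$$\psi(u)=\frac{e^{pu}-1}{p},\qquad\varphi(u)=\frac\gamma\delta\big(\theta(\delta u)-\theta(0)\big),\qquad c=\gamma\theta'(0),\qquad E=F+cG^+.$$

By convexity, $\psi(u)\ge u$ and $\varphi(u)\ge cu$.

We adjoin to $T_2$ an isolated point $*$ with $g(*,\cdot)=0$, and write $T_2^*=T_2\cup\{*\}$. Given lists $s_1,\dots,s_k\in T_1$ and $t_1,\dots,t_k\in T_2^*$, we put $f_j=f(s_j,\cdot)$, $g_j=g(t_j,\cdot)$ and

$$Y_k(x)=\frac1p\log\Big(\frac1k\sum_{j=1}^ke^{pf_j(x)}\Big),\qquad H_k(x)=Y_k(x)+\frac1k\sum_{j=1}^k\varphi(g_j(x))+\frac\lambda k\|x\|^2 .$$

**The Remez constant parameter algorithm – RCPALG**

*Initialization:* Choose any lists of length $r\ge1$ and set $k=r$.

*Step 1* Compute $x^k\in Q$ with $H_k(x^k)\le\min_QH_k+1/k^2$.

*Step 2* Compute $s_{k+1}\in T_1$ and $t_{k+1}\in T_2^*$ with
$$f(s_{k+1},x^k)\ge F(x^k)-1/k,\qquad g(t_{k+1},x^k)\ge G^+(x^k)-1/k.$$

*Step 3* Append these points to the lists, even if they already occur there. Set $k\leftarrow k+1$ and return to Step 1.

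**REMARK 3.1** Up to an additive constant, $H_k$ is (1) with constant $p,\gamma,\delta$ and $\epsilon_k=\lambda/k$. The lists become sets if we use the index sets $T_1\times[0,1]$ and $T_2^*\times[0,1]$ and give the $j$th point the dummy coordinate $1/j$. So RCPALG is RPSALG with frozen parameters, applied to a redundant description of $(P)$.

For the analysis we add a scalar variable, which makes the objective a sum. For $z=(x,y)\in Z:=Q\times\mathbb R$, define

$$\chi(u_1,u_2)=\psi(u_1)+\varphi(u_2),\qquad U_j(z)=(f_j(x)-y,\ g_j(x)),\qquad \ell_j(z)=y+\chi(U_j(z)),$$

$$\Phi_k(z)=\lambda\|x\|^2+\sum_{j=1}^k\ell_j(z),\qquad V_k=\min_Z\Phi_k,\qquad L(z)=y+\chi\big(F(x)-y,\ G^+(x)\big).$$

The minimum of $\Phi_k(x,\cdot)$ is $kH_k(x)$, and it is attained only at $y=Y_k(x)$. Hence $\Phi_k$ has a unique minimizer $\hat z^k=(\hat x^k,Y_k(\hat x^k))$, and $z^k:=(x^k,Y_k(x^k))$ satisfies $\Phi_k(z^k)\le V_k+1/k$. Moreover,

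$$f_j(x)+cg_j(x)\le\ell_j(z)\le L(z),\qquad E(x)\le L(z). \tag{2}$$

For $x^*\in S_P$ we have $L(x^*,v)=v$, and therefore

$$V_k\le kv+\lambda\|x^*\|^2. \tag{3}$$

The next lemma estimates the effect of one new pair of indices.

**LEMMA 3.1** *Let $z\in Z$ satisfy $\Phi_k(z)\le V_k+1/k$. Let $z'=(x',y')$ minimize $\Phi_{k+1}$, and put $e=\Phi_{k+1}(z)-\Phi_{k+1}(z')$. Suppose that $\|x'\|\le R$, and that all $U_j(z),U_j(z')$, $j\le k+1$, lie in a convex set $\Omega$ on which $\chi$ is $\beta$-Lipschitz and strongly convex with modulus $\alpha>0$. Then, with $u_j=\|U_j(z)-U_j(z')\|$ and $C_0=4\beta^2/\alpha+2\lambda R^2+4$,*

$$\sum_{j=1}^{k+1}u_j^2\le\frac{4e}\alpha,\qquad e\le2\beta u_{k+1}+\frac{C_0}k. \tag{4}$$

*Proof.* Let $\bar z=(z+z')/2$. The components of $U_j$ are convex and $\chi$ is nondecreasing in each argument. Thus

$$\chi(U_j(\bar z))\le\chi\Big(\frac{U_j(z)+U_j(z')}2\Big)\le\frac{\chi(U_j(z))+\chi(U_j(z'))}2-\frac\alpha8u_j^2.$$

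Consequently $\Phi_{k+1}(z')\le\Phi_{k+1}(\bar z)\le\Phi_{k+1}(z')+e/2-(\alpha/8)\sum_ju_j^2$. This is the first inequality.

Put $D=\Phi_k(z')-\Phi_k(z)$. Since $D\ge-1/k$, we have $-D\le D/k+2/k$, and so

$$e=\ell_{k+1}(z)-\ell_{k+1}(z')-D\le\ell_{k+1}(z)-\ell_{k+1}(z')+\frac Dk+\frac2k .$$

On the right, the linear terms $y-y'$ and $y'-y$ cancel. It follows that

$$e\le\beta u_{k+1}+\frac\beta k\sum_{j\le k}u_j+\frac{\lambda R^2+2}k .$$

By the Cauchy–Schwarz inequality and the first part, the middle term is at most $2\beta\sqrt{e/(\alpha k)}\le e/2+2\beta^2/(\alpha k)$. This gives the second inequality. □

We write

$$w_k=V_{k+1}-V_k,\qquad e_k=\Phi_{k+1}(z^k)-V_{k+1}\ge0 .$$

Suppose that $\chi$ is $\beta$-Lipschitz on a set containing $U_{k+1}(z^k)$ and $(F(x^k)-Y_k(x^k),G^+(x^k))$. By Step 2, $e_k\ge\ell_{k+1}(z^k)-w_k\ge L(z^k)-2\beta/k-w_k$. In other words,

$$L(z^k)+\frac1k\le w_k+d_k,\qquad\text{where } d_k:=e_k+\frac{2\beta+1}k. \tag{5}$$

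For $r\le j\le k$, (2) gives $V_{k+1}\le\Phi_{k+1}(z^j)\le V_j+1/j+(k+1-j)L(z^j)$. Together with (3), this shows that the mean $W_j$ of $w_j,\dots,w_k$ satisfies

$$W_j\le L(z^j)+\frac1j,\qquad W_r\le v+\frac{rv+\lambda\|x^*\|^2-V_r}{k+1-r}. \tag{6}$$

**THEOREM 3.1** *Assume $(A_1)$, $(A_2)$ and $\gamma\theta'(0)>\Lambda$. Then, for any $p,\delta,\lambda>0$ and any starting lists, the sequence $\{x^k\}$ of RCPALG is bounded, $F(x^k)\to v$, $G^+(x^k)\to0$, and all its limit points belong to $S_P$. Moreover, $V_k/k\to v$.*

*Proof.* Let $J=\{k\ge r\mid w_k\le v+1\}$.

1) *The points $z^k$ and $\hat z^{k+1}$, $k\in J$, form a bounded set.* Strong convexity of $H_k$ gives

$$\Phi_k(z)\ge kH_k(x)\ge V_k+\lambda\|x-\hat x^k\|^2\qquad\forall z\in Z.$$

In particular $\|x^k-\hat x^k\|\le\lambda^{-1/2}$. The function $f_{k+1}+cg_{k+1}$ has Lipschitz constant $K'=(1+c)K$, and its value at $x^k$ is at least $E(x^k)-(1+c)$. With $\rho_k=\|\hat x^{k+1}-\hat x^k\|$, we obtain from (2)

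$$w_k=\Phi_k(\hat z^{k+1})-V_k+\ell_{k+1}(\hat z^{k+1})\ge\lambda\rho_k^2-K'\rho_k+E(x^k)-K'\lambda^{-1/2}-(1+c).$$

Since $E\ge v$, both $\rho_k$ and $E(x^k)$ are bounded on $J$. By Lemma 2.1, so are $x^k$ and $\hat x^{k+1}$. Finally, $|Y_k(x)|\le\max_s|f(s,x)|$, which proves the claim.

Choose a compact set $B\subset Z$ containing these points. Choose a compact rectangle $\Omega$ containing $(f(s,x)-y,g(t,x))$ for all $s\in T_1$, $t\in T_2^*$ and $(x,y)\in B$. Then (4), applied to the pair $(z^k,\hat z^{k+1})$, and (5) hold for all $k\in J$ with common constants. By (4), $e_k$ is bounded on $J$.

2) *We have $\sum_{k\in J}d_k^q<\infty$ for $q=2n+5$.* Put $\omega_k=\|U_{k+1}(z^k)-U_{k+1}(\hat z^{k+1})\|$ and let $0<\eta\le1$. Every $U_j$ is $(2K+1)$-Lipschitz. Cover $B\times B\subset\mathbb R^{2n+2}$ by $O(\eta^{-2n-2})$ cells of diameter at most $\eta/(8K+4)$.

Suppose that $\nu$ indices $i\in J$ have $\omega_i\ge\eta$ and have their pairs $(z^i,\hat z^{i+1})$ in the same cell. Let $k$ be the largest of them. Each of these indices satisfies

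$$\|U_{i+1}(z^k)-U_{i+1}(\hat z^{k+1})\|\ge\eta/2 .$$

The first inequality in (4) yields $\nu\eta^2/4\le4e_k/\alpha$, so $\nu=O(\eta^{-2})$. Hence only $O(\eta^{-2n-4})$ indices $k\in J$ have $\omega_k\ge\eta$. Summing over dyadic values of $\eta$ gives $\sum_{k\in J}\omega_k^q<\infty$. The claim follows, since $d_k\le2\beta\omega_k+O(1/k)$ by (4).

3) *Conclusion.* Set $d_j=0$ for $j\notin J$. By (5) and (6), Lemma 2.2 applies with $\bar w=v+1$ and gives

$$\min\{w_k,v+1\}\le v+O(1/k)+\sum_{j=r}^{k-1}\frac{d_j}{k-j}.$$

The last sum tends to zero. Indeed, for fixed $j_0$ the terms with $j<j_0$ tend to zero. By Hölder's inequality the others contribute at most

$$\Big(\sum_{j\ge j_0}d_j^q\Big)^{1/q}\Big(\sum_{i\ge1}i^{-q/(q-1)}\Big)^{(q-1)/q},$$

which is arbitrarily small for large $j_0$.

Therefore $\limsup w_k\le v$. All large $k$ then belong to $J$, so $\{x^k\}$ is bounded by part 1. For these $k$, (2) and (5) give $v\le E(x^k)\le w_k+d_k$, and $d_k\to0$. Hence $E(x^k)\to v$ and $w_k\to v$. Lemma 2.1 gives the assertions on $x^k$, and taking Cesàro means gives $V_k/k\to v$. □

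**REMARK 3.2** The threshold is sharp. Let $Q$ be compact, assume $(A_2)$, and let $\gamma>0$ be arbitrary. Part 1 is then unnecessary. Parts 2 and 3 apply with $J=\{k\ge r\}$, $\bar w=+\infty$, $E$ replaced by $F+\varphi(G^+)$, and $v$ replaced by the minimum of this function. So every limit point minimizes $F+\varphi(G^+)$ on $Q$.

Suppose that such a minimizer $x^*$ lies in $S_P$. Comparing it with $x^*+\tau(x-x^*)$ gives $\tau(F(x)-v)+\varphi(\tau G^+(x))\ge0$ for $x\in Q$ and $0<\tau<1$. Dividing by $\tau$ and letting $\tau\downarrow0$, we get $c\ge\Lambda$. Thus no limit point solves $(P)$ when $\gamma\theta'(0)<\Lambda$.

**Comment 1**

Theorem 3.1 of [2] needs neither $(A_2)$ nor a finite $\Lambda$, and it admits more penalty functions. It does need unbounded parameters and starting sets with a level boundedness property.

A single smooth penalty function is in general not exact [4]. The exponential multiplier method [15] overcomes this by updating a weight for each constraint, whereas RCPALG keeps no weights. The closest algorithm we know is that of Atkinson and Fedorov [1] for discriminating between regression models. It alternates a least squares fit with the addition of a point of largest residual, in order to compute an optimal design. Theorem 3.1 concerns the primal iterates themselves, for constrained nonlinear problems that may have many solutions.

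## 4. Duality results

Consider the dual problem

$$(D)\qquad\sup_{\pi,\mu}\ \inf_{x\in Q}\Big\{\int_{T_1}f(s,x)\,\pi(ds)+\int_{T_2}g(t,x)\,\mu(dt)\Big\}.$$

Here $\pi$ ranges over the probability measures on $T_1$ and $\mu$ over the finite nonnegative Borel measures on $T_2$. The value of $(D)$ is at most $v$. Writing $[t]$ for the Dirac measure at $t$, we associate with RCPALG the measures

$$\pi^k=\frac1k\sum_{j\le k}[s_j],\qquad\mu^k=\frac ck\sum_{j\le k,\ t_j\ne*}[t_j].$$

Unlike the dual sequence of [2, Section 4], they are obtained by counting alone.

**THEOREM 4.1** *Under the assumptions of Theorem 3.1, the sequence $\{(\pi^k,\mu^k)\}$ has weak\* limit points, and each of them solves $(D)$ with value $v$.*

*Proof.* The masses are bounded by $1$ and $c$, and the index sets are compact metric spaces. So limit points exist. Let $(\pi,\mu)$ be one of them.

Take $x^*\in S_P$, $x\in Q$ and $0<\tau<1$, and put $x_\tau=x^*+\tau(x-x^*)$. By convexity, $f_j(x_\tau)-v\le\tau(f_j(x)-v)$ and $g_j(x_\tau)\le\tau g_j(x)$. Since $V_k\le\Phi_k(x_\tau,v)$ and $\varphi(0)=0$,

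$$\frac{V_k}k\le v+\frac\lambda k\|x_\tau\|^2+\int\psi\big(\tau(f(s,x)-v)\big)\,\pi^k(ds)+\frac1c\int\varphi(\tau g(t,x))\,\mu^k(dt).$$

Passing to the limit along a subsequence and using $V_k/k\to v$, we get

$$0\le\int\psi\big(\tau(f(s,x)-v)\big)\,\pi(ds)+\frac1c\int\varphi(\tau g(t,x))\,\mu(dt).$$

Divide by $\tau$ and let $\tau\downarrow0$. As $\psi'(0)=1$ and $\varphi'(0)=c$, this gives $\int f(s,x)\,\pi(ds)+\int g(t,x)\,\mu(dt)\ge v$ for every $x\in Q$. □

## 5. Complexity for affine data

In this section we assume the following.

$(A_3)$ $Q$ lies in the unit ball, $r\le n$, and $|f|,|g|\le M$ on $T_1\times Q$ and $T_2\times Q$. The functions $g(t,\cdot)$ are affine, and so are the functions $f(s,\cdot)-h$, for some continuous convex function $h$ on $Q$.

No bound on a Lipschitz constant is required. Since $|Y_k|\le M$, we can use Lemma 3.1 and (5) at every iteration, with $R=1$ and $\Omega=[-2M,2M]\times[-M,M]$. If $T_2=\emptyset$, we take $\Omega=[-2M,2M]\times\{0\}$.

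For use in Section 6, the next lemma allows $p$ to depend on the iteration. In that case $e_k$ means $\Phi_{k+1}(z^k)-\min\Phi_{k+1}$, with $\Phi_{k+1}$ formed with the value of $p$ used at iteration $k$.

**LEMMA 5.1** *Assume $(A_3)$. Let $I$ be a set of $\nu$ iterations, and let the constants $\alpha,\beta$ of Lemma 3.1 be valid on $\Omega$ at each of them. Then*

$$\sum_{k\in I}e_k\le4\alpha M^2+\frac{32\beta^2}\alpha(n+1)\log(1+\nu^2)+2C_0(1+\log\nu).$$

*Proof.* For $k\in I$, consider the pair $(z,z')$ formed by $z^k$ and the minimizer of $\Phi_{k+1}$. Let $\Delta_k\in\mathbb R^{n+1}$ be the difference of the vectors $(x,y-h(x))$ at these two points.

By $(A_3)$, each component of $U_j(z)-U_j(z')$ has the form $\langle a,\Delta_k\rangle$, where $a$ depends only on $j$ and on the component. Its absolute value is at most $4M$. Let $a_k$ be the vector of a component of $U_{k+1}$ that changes most on the $k$th pair. Put

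$$q_k=\sum_{i\in I,\ i\le k}\langle a_i,\Delta_k\rangle^2,\qquad l_k=\frac{\langle a_k,\Delta_k\rangle^2}{16M^2/\nu+q_k}.$$

By (4) we have $q_k\le4e_k/\alpha$. By (4) again and the arithmetic-geometric mean inequality,

$$e_k\le2\sqrt2\,\beta|\langle a_k,\Delta_k\rangle|+\frac{C_0}k\le\frac\alpha8\Big(\frac{16M^2}\nu+q_k\Big)+\frac{16\beta^2}\alpha l_k+\frac{C_0}k .$$

Hence $e_k\le4\alpha M^2/\nu+32\beta^2l_k/\alpha+2C_0/k$. Sum over $I$ and apply Lemma 2.3. □

**THEOREM 5.1** *Assume $(A_3)$ and $c=\gamma\theta'(0)>\Lambda$. There is a constant $C$, depending only on $M,p,\gamma,\delta,\lambda$ and $\theta$, such that the iterates of RCPALG satisfy:*

*(i) $\sum_{k=r}^N(E(x^k)-v)\le Cn\log(2N)$ for every $N\ge r$;*

*(ii) $\sum_{k\in I}(E(x^k)-v)\le Cn\log^2(2\nu)$ for every set $I$ of $\nu$ iterations;*

*(iii) for every $\varepsilon>0$, all but at most $C(n/\varepsilon)\log^2(2+n/\varepsilon)$ iterates satisfy*

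$$F(x^k)\le v+\varepsilon,\qquad G^+(x^k)\le\varepsilon/(c-\Lambda).$$

*Proof.* The value of $C$ may change from line to line. By Lemma 5.1 and the definition of $d_k$,

$$\sum_{k\in I}d_k\le Cn\log(2\nu)\qquad\text{whenever }|I|\le\nu. \tag{7}$$

By (2), $V_r\ge-r(1+c)M$. So (6) gives $W_r\le v+Cn/(k+1-r)$. Summing the inequalities $E(x^k)\le w_k+d_k$ proves (i).

Lemma 2.2 with $\bar w=+\infty$ yields

$$E(x^k)-v\le\frac{Cn}{k+1-r}+d_k+\sum_{i=1}^{k-r}\frac{d_{k-i}}i .$$

Sum over $k\in I$. The first two terms contribute at most $Cn\log(2\nu)$. By (7), each fixed $i\le\nu$ contributes at most $Cn\log(2\nu)/i$, for a total of $Cn\log^2(2\nu)$.

For fixed $k$ and $l\ge0$, the terms with $2^l\nu<i\le2^{l+1}\nu$ contribute at most $Cn\log(2^{l+1}\nu)/(2^l\nu)$, again by (7). Their sum over $l$ and over $k\in I$ is at most $Cn\log(2\nu)$. This proves (ii).

If $\nu$ iterates have $E(x^k)-v>\varepsilon$, then (ii) gives $\nu\varepsilon\le Cn\log^2(2\nu)$. Solving for $\nu$ and using Lemma 2.1 proves (iii). □

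**REMARK 5.1** Nonlinear data with jointly continuous gradients on a compact $Q$ can be treated by linearization. Replace $T_1$ by $T_1\times Q$ and $f$ by $f(s,u)+\langle\nabla_xf(s,u),x-u\rangle$, and do the same for $g$. This leaves $F$ and $G$ unchanged, and Step 2 is solved by taking $u=x^k$. If $Q$ lies in the unit ball, Theorem 5.1 applies with $M+2K$ in place of $M$.

**Comment 2**

Part (i) is close to the logarithmic regret bound of Hazan, Agarwal and Kale [7] for the follow-the-leader rule. Hazan [6] used logarithmic regret to obtain complexities proportional to $1/\varepsilon$ in convex programming. A regret bound alone permits infinitely many bad iterates, which parts (ii) and (iii) exclude.

For the cutting plane method, Oustry and Cerulli [10] prove a rate $O(1/k)$ when the objective is strongly convex and Slater's condition holds. Theorem 5.1 needs no curvature of the data. Centering methods such as Vaidya's [16] depend only logarithmically on $1/\varepsilon$, and we do not improve on their oracle complexity.

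## 6. The threshold for the growth of the parameters

Let $T_2=\emptyset$, fix $\lambda>0$, and let $\{p_k\}$ be a positive nondecreasing sequence. We run the algorithm of Section 3 with $p=p_k$ at iteration $k$. For $0<\varepsilon<M$, let $N(n,M,\varepsilon)$ be the supremum, over all problems and starting lists satisfying $(A_3)$ and over all runs, of the first $k$ with $F(x^k)\le v+\varepsilon$.

Our main lower bound makes the algorithm traverse a tree. Fix integers $b\ge2$ and $m\ge1$. A *word* is a sequence $\tau=(\tau_1,\dots,\tau_l)$ of length $1\le l\le m$ with letters in $\{1,\dots,b\}$. We say that $\tau$ *precedes* $\sigma$ if $\sigma$ is a proper prefix of $\tau$, or if $\tau$ has the smaller letter at the first position where the two words differ. This is a total order.

Choose numbers $\eta_\tau\in[3/4,1]$ that decrease strictly along this order. For $\xi=(\xi_{i,s})\in[0,1]^{m\times b}$ and a word $\tau$ of length $l$, define

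$$g_\tau(\xi)=\eta_\tau-2\xi_{l,\tau_l}-8\sum_{i<l}\xi_{i,\tau_i},\qquad h_m(\xi)=\sum_{i,s}\zeta_i\xi_{i,s},\qquad\zeta_i=\frac{(32b)^{-i}}m .$$

Then

$$-8m\le g_\tau\le1,\qquad b\sum_{i'>i}\zeta_{i'}\le\frac{\zeta_i}{31},\qquad0\le h_m\le b\sum_i\zeta_i\le\frac1{31m}. \tag{8}$$

We call $\tau$ *slack* at $\xi$ if $g_\tau(\xi)\le-1$.

**LEMMA 6.1** *Let $\mathcal W$ be a set of words with weights $\pi_\tau\ge0$, and let $\tilde\zeta_{i,s}\in[\zeta_i,2\zeta_i]$. Suppose that $\xi$ minimizes over the cube the affine function*

$$\xi'\mapsto\sum_{i,s}\tilde\zeta_{i,s}\xi'_{i,s}+\sum_{\tau\in\mathcal W}\pi_\tau g_\tau(\xi'). \tag{9}$$

*(i) The words of $\mathcal W$ of length $i$ that are not slack have total weight at most $b\zeta_i$.*

*(ii) Suppose also that $\mathcal W$ is the set of predecessors of a word $\sigma$, that $g_\tau(\xi)\le1/4$ on $\mathcal W$, and that the slack words have total weight at most $\zeta_m/32$. Then $g_\sigma(\xi)=\eta_\sigma>g_\tau(\xi)$ for every word $\tau\ne\sigma$.*

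*Proof.* (i) If a word of length $i$ ending in $s$ is not slack, then $\xi_{i,s}<1$. The coefficient of this variable in (9) is then nonnegative. So the words of length $i$ ending in $s$ have total weight at most $\tilde\zeta_{i,s}/2\le\zeta_i$. Sum over $s$.

(ii) We prove by induction on $i$ that $\xi_{i,\sigma_i}=0$ at every position $i$ of $\sigma$. Let $\tau\in\mathcal W$ have $i$th letter $\sigma_i$. There are two cases.

If the first $i$ letters of $\tau$ and $\sigma$ agree, then $\tau$ has length greater than $i$, because no prefix of $\sigma$ belongs to $\mathcal W$.

Otherwise they first differ at a position $j<i$, and $\tau_j<\sigma_j$. The prefix $\tau'=(\tau_1,\dots,\tau_j)$ belongs to $\mathcal W$. By the induction hypothesis, $g_{\tau'}(\xi)=\eta_{\tau'}-2\xi_{j,\tau_j}$. As this is at most $1/4$, we get $\xi_{j,\tau_j}\ge1/4$. Then $g_\tau(\xi)\le1-8/4=-1$, so $\tau$ is slack.

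By (i) and (8), the words of $\mathcal W$ with $i$th letter $\sigma_i$ have total weight at most $\zeta_m/32+\zeta_i/31<\zeta_i/8$. The coefficient of $\xi'_{i,\sigma_i}$ in (9) is therefore positive, and $\xi_{i,\sigma_i}=0$.

It follows that $g_\sigma(\xi)=\eta_\sigma\ge3/4$. Earlier words have $g_\tau(\xi)\le1/4$, and later words have $g_\tau(\xi)\le\eta_\tau<\eta_\sigma$. □

We now chain several trees. Each one keeps the algorithm busy until $p_k$ is large enough for the next.

**PROPOSITION 6.1** *Let $b\ge2$, $m\ge1$ and $J\ge1$ be integers. Put $m_0=1$ and $m_j=2^{j-1}m$ for $1\le j\le J$. Suppose that $n\ge b(m_1+\dots+m_J)$ and*

$$M\,p_{\,b^{m_{j-1}}}\ge160\,m_j^2\log b,\qquad j=1,\dots,J. \tag{10}$$

*Then $N(n,M,M/(32m_J))\ge b^{m_J}$. The example has affine data, and Steps 1 and 2 are performed exactly and have unique solutions.*

*Proof.* 1) *The problem.* Take $J$ blocks of variables $\xi^j\in[0,1]^{m_j\times b}$, each with its own words. Put

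$$\kappa_j=\frac M{8m_j},\qquad h=\sum_j\kappa_jh_{m_j}(\xi^j).$$

The functions of the problem are $h$ and all the $h+\kappa_jg_\tau(\xi^j)$. By (8), they are bounded by $M$ in absolute value. The starting list consists of $b$ copies of $h$.

The variable is $x=\rho\,(\xi^1,\dots,\xi^J)$, completed by zeros. We take $\rho>0$ so small that $Q$ lies in the unit ball and $2\lambda\rho^2\le\kappa_j\zeta_{m_j}$ for every block $j$.

2) *The run.* We claim that the words are selected in order, block after block. Suppose that this has happened up to, but not including, the word $\sigma$ of block $j$. Then $b^{m_{j-1}}\le k\le5b^{m_j}$, and (10) gives

$$P:=p_k\kappa_j\ge20\,m_j\log b .$$

Give each listed function $f_i$ the weight $e^{p_k(f_i-h)}/S$, where $S=\sum_{i\le k}e^{p_k(f_i-h)}\ge1$ and everything is evaluated at $x^k$. By the first-order optimality condition, each block of $x^k/\rho$ minimizes a function of the form (9) with these weights. The quadratic term is absorbed in the $\tilde\zeta_{i,s}$.

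By Lemma 6.1(i) and (8), the listed words that are not slack have total weight at most $\sum_{j'\ge1}1/(31m_{j'})<1/2$. All the other listed functions satisfy $f_i\le h$ at $x^k$. Hence $S\le2k$, and

$$f_i(x^k)-h(x^k)\le\frac{\log(2k)}{p_k}\le\kappa_j\frac{\log(10b^{m_j})}P\le\frac{\kappa_j}4\qquad\forall i\le k. \tag{11}$$

The slack words of block $j$ have total weight at most

$$2b^{m_j}e^{-P}\le2b^{-19m_j}\le\frac{(32b)^{-m_j}}{32m_j}.$$

So Lemma 6.1(ii) applies to block $j$. The function of $\sigma$ is the unique largest one in this block, and it exceeds $h$ by at least $3\kappa_j/4$. Functions of earlier blocks satisfy (11). Functions of later blocks exceed $h$ by at most $\kappa_{j+1}=\kappa_j/2$. Thus Step 2 selects $\sigma$, which proves the claim.

3) *The error.* In $x^k/\rho$, replace all the variables of blocks $j,\dots,J$ by $1$. This raises $h$ by at most $2\kappa_j/31$ and makes all words of these blocks slack. By (11), $F-h\le\kappa_j/4$ at the new point. Therefore

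$$F(x^k)-v\ge\Big(\frac34-\frac14-\frac2{31}\Big)\kappa_j>\frac{\kappa_J}4=\frac M{32m_J}.$$

This holds as long as some word remains unselected, and there are at least $b^{m_J}$ words. □

**THEOREM 6.1** *Let $\{p_k\}$ be positive and nondecreasing.*

*(i) If $p_k=o(\log k)$, then for every $M$,*
$$N(n,M,\varepsilon)=(n/\varepsilon)^{1+o(1)}\qquad\text{as }n/\varepsilon\to\infty.$$
*If $p_k\equiv p$, then $n/(8p\varepsilon)\le N(n,M,\varepsilon)\le C(n/\varepsilon)\log(2+n/\varepsilon)$, where $C$ depends only on $M,p,\lambda$.*

*(ii) If $p_k$ is not $o(\log k)$, then for every integer $m\ge1$ there is an $M$ such that*
$$N\big(n,M,M/(32m)\big)\ge(n/m)^m\qquad\text{for infinitely many }n.$$
*If $(\log k)/p_k\to0$, this holds for every $M$.*

*(iii) If $p_k\ge(\log k)^2$ for large $k$, then for every $M$ there is an $a>0$ such that*
$$N\big(n,M,M/(8n)\big)\ge e^{an}\qquad\text{for all large }n.$$

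*Proof.* i-1) *Upper bound.* Let $V_k$ be the minimum of $\Phi_k$ formed with $p_k$. The quantity $(e^{pu}-1)/p$ is nondecreasing in $p$. So $V_{k+1}$ is at least the minimum of $\Phi_{k+1}$ formed with $p_k$. With (2), this gives

$$e_k\ge V_k+f_{k+1}(x^k)-V_{k+1}\ge V_k-V_{k+1}+F(x^k)-1/k .$$

For all $k\le N$, Lemma 5.1 applies with $\alpha=p_1e^{-2Mp_N}$ and $\beta=e^{2Mp_N}$. Using (3) and $V_r\ge-rM$, we obtain

$$\sum_{k=r}^N(F(x^k)-v)\le C\,e^{6Mp_N}\,n\log(2N), \tag{12}$$

where $C$ depends only on $M,p_1,\lambda$. If $N\ge2n$ and all the terms on the left exceed $\varepsilon$, their sum exceeds $N\varepsilon/2$. Since $e^{6Mp_N}=N^{o(1)}$, both upper bounds follow.

i-2) *Lower bound.* Let $x=\rho\xi$ with $\xi\in[-1,1]^n$, where $\rho\le n^{-1/2}$ and $6\lambda\rho^2\le M/4$. Take the functions $M\xi_i$, $-M\xi_i$ and $M\xi_i/2$, for $i=1,\dots,n$. Start with the $n$ functions $M\xi_i/2$ and compute exactly. Here $F=M\|\xi\|_\infty$ and $v=0$.

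Let $k$ be the first index with $F(x^k)\le\varepsilon$. We show that $kp_k\ge n/(8\varepsilon)$, which gives both lower bounds. Since $k\ge n$, we may assume $p_k\varepsilon\le1$.

Some coordinate $i$ occurs in at most $k/n$ listed functions. Write these as $f_j=Mc_j\xi_i$, $j\in I$. Before iteration $k$ we had $F>0$, so only coefficients $\pm1$ were added. Exactly one $c_j$ therefore equals $1/2$, and $|\sum_{j\in I}c_j|\ge1/2$.

At $x^k$ all the functions satisfy $|f_j|\le\varepsilon$, and $|\xi_i|<1$. Stationarity in $\xi_i$ gives

$$\Big|\sum_{j\in I}c_je^{p_kf_j}\Big|=\frac{2\lambda\rho^2|\xi_i|}{Mk}\sum_{j\le k}e^{p_kf_j}\le\frac{6\lambda\rho^2}M\le\frac14 .$$

As $|e^{p_kf_j}-1|\le2p_k\varepsilon$, the left side is at least $1/2-2p_k\varepsilon k/n$. Hence $kp_k\ge n/(8\varepsilon)$.

ii) There is a $c_0>0$ with $p_b\ge c_0\log b$ for infinitely many $b$. Apply Proposition 6.1 with $J=1$, $n=mb$ and $M=160m^2/c_0$. If $(\log k)/p_k\to0$, every $c_0>0$ is admissible.

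iii) Fix $b$ so large that $M\log b\ge640$ and $p_k\ge(\log k)^2$ for $k\ge b$. Take $m=2$, so that $m_j=2^j$ for all $j\ge0$ and (10) holds for every $J$. For $n\ge4b$, let $J$ be the largest integer with $2^{J+1}b\le n$. Then $n/(4b)<m_J\le n/4$, and Proposition 6.1 gives $N(n,M,M/(8n))\ge b^{n/(4b)}$. □

**REMARK 6.1** No word is selected twice in Proposition 6.1, and the starting copies of $h$ can be given distinct indices. The runs are therefore runs of RPSALG itself. By the choice of $\rho$, any bounded nonnegative sequence $\{\epsilon_k\}$ can replace $\{\lambda/k\}$.

The argument also covers the Remez cutting plane method, where $\max_{i\le k}f_i$ is minimized. The weights are then Lagrange multipliers, which sum to one and are carried by the active functions. As in part 2 of the proof, some active function satisfies $f_i\le h$. So all listed functions do, and slack words have weight zero. Taking $J=1$, $b=2$ and $m=\lfloor n/2\rfloor$ gives at least $2^{\lfloor n/2\rfloor}$ iterations at accuracy $M/(16n)$, however the minimizers are chosen.

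The same tree applies to the penalty parameters. With $k=|T_2^k|$, each of the convergence conditions (a), (b), (c) of [2, Theorem 3.1] implies

$$\inf_k\frac{\gamma_k}k>0,\qquad\sup_k\frac{\gamma_k}{\delta_k}<\infty,\qquad\frac{\gamma_k}k\,\theta'(\delta_ku)\to+\infty\quad\forall u>0. \tag{13}$$

**PROPOSITION 6.2** *Let $\theta$ be convex, nondecreasing and $\mathcal C^1$, with $\theta'(-u)=O(u^{-A})$ as $u\to+\infty$ for every $A$. Assume (13), and let $\{\epsilon_k\}$ be nonnegative and bounded. Then for every $m\ge1$ and all large $b$ there is a linear program in $n=mb$ variables, satisfying Slater's condition and $(A_3)$ with $M=1$, on which the first $(n/m)^m$ iterates of RPSALG with exact computations have $G(x^k)\ge3/(32m)$.*

*Proof.* Put $\kappa=1/(8m)$ and $x=\rho\xi$, with $\rho$ small as before. Minimize $\kappa h_m$ subject to $\kappa g_\tau\le0$ for all words $\tau$. Start from $b$ constraints of the form $-1\le0$. The point $\xi=(1,\dots,1)$ is a Slater point.

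At each iteration $k\ge b$, the point $x^k/\rho$ minimizes a function (9) with $\pi_\tau=(\gamma_k/k)\theta'(\delta_k\kappa g_\tau)$. By Lemma 6.1(i), words that are not slack have $\pi_\tau\le1$. For large $b$, the last condition in (13) then forces $g_\tau\le1/4$ for every listed word.

The slack words have total weight at most $\gamma_k\theta'(-\kappa\delta_k)$. By (13) and the decay of $\theta'$, this is $O(\delta_k^{-m-1})=O(b^{-m-1})$, which is below $\zeta_m/32$ for large $b$. Lemma 6.1(ii) now shows by induction that the words are selected in order, each with violation at least $3\kappa/4$. □

The decay hypothesis holds for five of the six penalties listed in [2], the exception being $(u+\sqrt{u^2+4})/2$. The programs just constructed have $\Lambda\le1/31$ by Lemma 2.1. By Theorem 5.1, RCPALG with $\gamma\theta'(0)=1$ solves them to any fixed accuracy in $O(n\log n)$ iterations.

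**Comment 3**

An exponential lower bound for the cutting plane method, due to Nemirovski, is well known [9, Section 3.3.2]. It relies on a particular choice among tied minimizers, and such ties do not occur when (1) is minimized exactly with $\epsilon_k>0$. Our construction is closer in spirit to the recursive examples of Klee and Minty [8]. Its main feature is that it survives smoothing as soon as $p_k$ is a sufficiently large multiple of $\log k$, which is the scale at which (12) stops being informative.

Theorem 6.1 is a worst-case statement, and its problem class is normalized by the range $M$ of the data. The examples use a small box, and hence large Lipschitz constants, to make the quadratic term in (1) negligible.

One case is not fully resolved. For $p_k\sim c_0\log k$ and a single fixed $M$, inequality (12) gives a polynomial bound when $6c_0M<1$. Proposition 6.1 shows that any valid exponent must tend to infinity with $c_0M$. We do not know whether polynomiality is lost at a finite value of $c_0M$.
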